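# A Short Convergence Proof for the Subspace Minimization Barzilai-Borwein Method for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chen, Tang and Yang on their subspace minimization Barzilai-Borwein method (SMBBMO) states that, for continuously differentiable objectives with compact level sets, all accumulation points are Pareto critical. Its proof passes through KKT identities, uniform eigenvalue bounds for a scaled $2\times2$ matrix, and sufficient descent estimates. We give a short proof that replaces these tools with one comparison between two values of the model. The proof also closes a gap, since the modified Cholesky factorization in SMBBMO does not always deliver the eigenvalue bounds. The same comparison yields $Q$-linear convergence, with the original constant when the bounds hold and with another explicit constant in general. Two examples show that the distinction is necessary.

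**Keywords** Multiobjective optimization · Subspace method · Wolfe line search · Global convergence

**Mathematics Subject Classification** 90C29 · 90C30

## 1 Introduction

We consider the multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

in which each component of $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The components rarely have a common minimizer. A first-order method is therefore asked to approach *Pareto critical* points, at which no direction has negative slope for all objectives.

Fliege and Svaiter [4] proved this for multiobjective steepest descent. Lucambio Pérez and Prudente [10] developed Wolfe line searches and conjugate gradient methods for (MOP), and Chen, Tang and Yang [1] rescaled each objective by a Barzilai-Borwein parameter. In [2], the latter authors combined this scaling with the two-dimensional subspace technique of Yuan and Stoer [13]. For the resulting method, SMBBMO, they stated a global convergence theorem [2, Theorem 4.1] and a linear rate [2, Theorem 4.2].

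The analysis in [2] follows Lapucci et al. [7]. It starts from two-sided eigenvalue bounds on the scaled model matrix. It then uses the KKT conditions of the subproblem to derive uniform estimates for the search direction, and ends with a summability argument and a criticality lemma from [1]. Uniform estimates on the direction also underlie the framework of Lapucci [6] and the recent methods of Chen and Yang [3], He and Liu [5], and Liu et al. [9]. These later methods use other directions, and we know of no second proof for SMBBMO itself.

In this paper, we prove both theorems of [2] from a single inequality, which says that the model is no larger at its minimizer than on the Barzilai-Borwein ray.

- *Global convergence.* Near a noncritical point, this inequality bounds the length of the search direction by a multiple of its slope, which the Wolfe conditions cannot sustain. The proof uses no KKT conditions, duality, eigenvalue estimates or external lemmas. It applies to the algorithm exactly as stated in [2], for which the eigenvalue bounds can fail (Example 5.1).
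- *Linear convergence.* Applying the arithmetic-geometric mean inequality to the same bound gives the rate of [2] under the eigenvalue bounds, and an explicit rate without them.

Several ingredients are classical. Comparison with the best point on a ray is the Cauchy point idea of trust-region methods [11, Chapter 4]. It appears together with the KKT identities in [2, Proposition 3.3], and model values are used in a similar way in [8]. The final contradiction is the standard line search argument going back to Wolfe [12]; a multiobjective version for continuous gradients is given in [9, Theorem 1]. What we add is the observation that the comparison alone suffices, because the last Cholesky pivot controls one coefficient of the direction and the slope then controls the other.

Section 2 fixes notation. Section 3 recalls SMBBMO and proves the comparison inequality. The two convergence theorems are proved in Section 4, the examples are given in Section 5, and Section 6 concludes.

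## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $\preceq$ for the componentwise order. Fix constants

$$0<\alpha_{\min}\le\alpha_{\max},\qquad 0<c_1\le c_2,\qquad 0<\sigma_1\le\sigma_2<1,$$

and put $\mathcal A:=[\alpha_{\min},\alpha_{\max}]^m$ and $\gamma:=\alpha_{\min}/\alpha_{\max}$. For $\alpha\in\mathcal A$, let

$$\mathcal D_\alpha(x,d):=\max_{i\in[m]}\frac{\langle\nabla F_i(x),d\rangle}{\alpha_i}.$$

**Definition 2.1.** A point $x^*$ is *Pareto critical* if there is no $w\in\mathbb R^n$ with $\langle\nabla F_i(x^*),w\rangle<0$ for all $i\in[m]$.

**Assumption 2.1.** The set $\mathcal L_F(x^0):=\{x:F(x)\preceq F(x^0)\}$ determined by the starting point is compact.

## 3 The subspace minimization Barzilai-Borwein method

SMBBMO uses two vectors of truncated Barzilai-Borwein parameters $\alpha^k,\bar\alpha^k\in\mathcal A$ and a vector of weights $\bar\lambda^k\in\Delta_m$. Specific rules for them are given in [2]. Our proofs hold for arbitrary choices in these sets. Throughout, $s_{k-1}:=x^k-x^{k-1}$.

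### 3.1 The subspace

The search direction lies in the span of $s_{k-1}$ and the Barzilai-Borwein direction

$$v_k:=\mathop{\arg\min}_{v\in\mathbb R^n}\ \mathcal D_{\alpha^k}(x^k,v)+\tfrac12\|v\|^2.\tag{1}$$

The following facts are standard (cf. [4] and [5, Lemma 2.3]). We include their proof.

**Lemma 3.1.**

(i) $\langle\nabla F_i(x^k)/\bar\alpha^k_i,\,v_k\rangle\le-\gamma\|v_k\|^2$ for all $i\in[m]$, and $\mathcal D_{\alpha^k}(x^k,v_k)=-\|v_k\|^2$.

(ii) If a subsequence of $\{x^k\}$ converges to a point $x^*$ that is not Pareto critical, then $0<\liminf\|v_k\|\le\limsup\|v_k\|<\infty$ along it.

*Proof.* (i) The function $\tau\mapsto\tau\mathcal D_{\alpha^k}(x^k,v_k)+\frac12\tau^2\|v_k\|^2$ on $(0,\infty)$ is minimal at $\tau=1$. This gives the equality, and the inequality follows because $\alpha_i^k/\bar\alpha_i^k\ge\gamma$.

(ii) By (i), $\|v_k\|\le\|\nabla F_1(x^k)\|/\alpha_{\min}$, which gives the upper bound. By shortening a common descent direction at $x^*$, we obtain $w$ and $\varepsilon>0$ with

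$$\max_{i\in[m]}\langle\nabla F_i(x^*),w\rangle/\alpha_{\max}+\tfrac12\|w\|^2<-\varepsilon.$$

For $x^k$ near $x^*$, the objective in (1) is then below $-\varepsilon$ at $w$. Hence so is its minimum value, which equals $-\frac12\|v_k\|^2$ by (i). ∎

### 3.2 The approximate model

Let $k\ge1$, $v_k\ne0$ and $s_{k-1}\ne0$. Curvature is estimated from the differences

$$y^{k-1}:=\sum_{i\in[m]}\frac{\bar\lambda^{k-1}_i}{\bar\alpha^{k-1}_i}\big(\nabla F_i(x^k)-\nabla F_i(x^{k-1})\big),\qquad y_v^{k-1}:=\sum_{i\in[m]}\frac{\bar\lambda^{k-1}_i}{\bar\alpha^{k-1}_i}\big(\nabla F_i(x^k)-\nabla F_i(x^k-v_k)\big).$$

With $D_k:=\operatorname{diag}(\|v_k\|,\|s_{k-1}\|)$, set

$$\hat H:=D_k^{-1}\begin{pmatrix}\rho_1^k&\langle v_k,y^{k-1}\rangle\\ \langle v_k,y^{k-1}\rangle&\rho_2^k\end{pmatrix}D_k^{-1}.$$

Here $\rho_1^k=\langle v_k,y_v^{k-1}\rangle$ if this number is positive, and $\rho_1^k=\|v_k\|\|y_v^{k-1}\|$ otherwise. Likewise, $\rho_2^k=\langle s_{k-1},y^{k-1}\rangle$ if this number is positive. Otherwise $\rho_2^k$ takes a safeguard value, which for our purposes may be any real number.

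The modified Cholesky factorization [2, Algorithm 1] forms the lower triangular matrix $\ell$ with entries

$$\ell_{11}=\begin{cases}\sqrt{\hat H_{11}},&\sqrt{\hat H_{11}}>c_1,\\ \sqrt{c_2},&\text{otherwise,}\end{cases}\qquad \ell_{21}=\frac{\hat H_{21}}{\ell_{11}},\qquad \ell_{22}=\begin{cases}\sqrt{\hat H_{22}-\ell_{21}^2},&\hat H_{22}-\ell_{21}^2>c_1,\\ \sqrt{c_2},&\text{otherwise,}\end{cases}$$

and returns $H^k=D_k\ell\ell^TD_k$. The quadratic form of $H^k$ is thus

$$Q_k(\mu,\nu)=\big(\ell_{11}\|v_k\|\mu+\ell_{21}\|s_{k-1}\|\nu\big)^2+\ell_{22}^2\|\nu s_{k-1}\|^2.\tag{2}$$

This form is positive definite. Since $\ell_{22}^2\ge c_1$, and $Q_k(1,0)$ equals either $\rho_1^k$ or $c_2\|v_k\|^2$, we have

$$Q_k(\mu,\nu)\ge c_1\|\nu s_{k-1}\|^2,\qquad Q_k(1,0)\le\max\big\{\|v_k\|\|y_v^{k-1}\|,\ c_2\|v_k\|^2\big\}.\tag{3}$$

**Remark 3.1.** The proofs in [2] take the eigenvalues of $D_k^{-1}H^kD_k^{-1}$ to lie in $[c_1,c_2]$. This means that, for all $(\mu,\nu)$,

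$$c_1\big(\|\mu v_k\|^2+\|\nu s_{k-1}\|^2\big)\le Q_k(\mu,\nu)\le c_2\big(\|\mu v_k\|^2+\|\nu s_{k-1}\|^2\big).\tag{4}$$

Any quadratic form satisfying (4) is positive definite and satisfies (3). Theorem 4.1 uses nothing else about $Q_k$, so it covers both the construction (2) and any substitute that enforces (4).

### 3.3 The method and the comparison inequality

**Algorithm 1** (SMBBMO [2, Algorithm 2]). Given $x^0$, repeat for $k=0,1,\dots$:

1. Compute $v_k$ from (1). If $v_k=0$, stop.
2. If $k=0$, take $d_0=v_0$ and $\bar\alpha^0=\alpha^0$. Otherwise take $d_k=\mu_kv_k+\nu_ks_{k-1}$, where $(\mu_k,\nu_k)$ solves
$$\min_{(\mu,\nu)\in\mathbb R^2}\ \mathcal D_{\bar\alpha^k}(x^k,\mu v_k+\nu s_{k-1})+\tfrac12Q_k(\mu,\nu).\tag{5}$$
3. Put $\delta_k:=-\mathcal D_{\bar\alpha^k}(x^k,d_k)$. Set $x^{k+1}=x^k+t_kd_k$, where $t_k>0$ satisfies the Wolfe conditions
$$\max_{i\in[m]}\frac{F_i(x^{k+1})-F_i(x^k)}{\bar\alpha_i^k}\le-\sigma_1t_k\delta_k,\qquad \mathcal D_{\bar\alpha^k}(x^{k+1},d_k)\ge-\sigma_2\delta_k.\tag{6}$$

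The next inequality is all that we need from subproblem (5).

**Proposition 3.1.** For $k\ge1$,

$$2\delta_k\ \ge\ Q_k(\mu_k,\nu_k)+\frac{\gamma^2\|v_k\|^4}{Q_k(1,0)}.\tag{7}$$

*Proof.* Compare $(\mu_k,\nu_k)$ with $(\tau,0)$ in (5), where $\tau>0$. By Lemma 3.1(i),

$$-\delta_k+\tfrac12Q_k(\mu_k,\nu_k)\le-\tau\gamma\|v_k\|^2+\tfrac12\tau^2Q_k(1,0).$$

Now take $\tau=\gamma\|v_k\|^2/Q_k(1,0)$. ∎

**Remark 3.2.** The algorithm is well defined under Assumption 2.1. Both subproblems are strongly convex. By (7) and $\delta_0=\|v_0\|^2$, we have $\delta_k>0$, so $d_k\ne0$ and any step gives $s_k\neq0$.

A Wolfe step exists by the usual argument (cf. [9, Lemma 2]). The function

$$t\mapsto\max_{i\in[m]}\ \frac{F_i(x^k+td_k)-F_i(x^k)}{\bar\alpha_i^k}+\sigma_1t\delta_k$$

is negative for small $t>0$, and positive once $x^k+td_k$ leaves $\mathcal L_F(x^0)$. At its first positive zero, the first condition in (6) holds. A component attaining the maximum there has nonnegative derivative, which gives the second condition because $\sigma_1\le\sigma_2$.

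## 4 Convergence analysis

If Algorithm 1 stops, its last iterate is Pareto critical, by the argument for Lemma 3.1(ii). We therefore consider an infinite sequence of iterates. The first condition in (6) gives

$$F_i(x^k)-F_i(x^{k+1})\ge\sigma_1\alpha_{\min}t_k\delta_k>0,\qquad i\in[m].\tag{8}$$

Subtracting $\mathcal D_{\bar\alpha^k}(x^k,d_k)=-\delta_k$ from both sides of the second gives

$$(1-\sigma_2)\delta_k\le\frac{\|d_k\|}{\alpha_{\min}}\max_{i\in[m]}\|\nabla F_i(x^{k+1})-\nabla F_i(x^k)\|.\tag{9}$$

### 4.1 Global convergence

The following is [2, Theorem 4.1]. Neither convexity nor Lipschitz continuity of the gradients is assumed.

**Theorem 4.1.** Under Assumption 2.1, the sequence $\{x^k\}$ produced by Algorithm 1 has an accumulation point, and all of its accumulation points are Pareto critical.

*Proof.* By (8), the iterates stay in the compact set $\mathcal L_F(x^0)$, so they have an accumulation point. Moreover, $\{F_1(x^k)\}$ is decreasing and bounded, so (8) gives $t_k\delta_k\to0$.

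Suppose that a subsequence converges to a point $x^*$ that is not Pareto critical. All estimates below are for large $k$ in this subsequence. By Lemma 3.1(ii), $\|v_k\|$ is bounded and bounded away from zero. Continuity of the gradients then bounds $y_v^{k-1}$, and (3) bounds $Q_k(1,0)$. The last term of (7) is therefore at least some constant $\eta>0$, and by (3),

$$2\delta_k\ge c_1\|\nu_ks_{k-1}\|^2+\eta\ge2\sqrt{c_1\eta}\,\|\nu_ks_{k-1}\|.$$

Thus $\|\nu_ks_{k-1}\|=O(\delta_k)$.

Let $g_k=\nabla F_i(x^k)/\bar\alpha_i^k$, where $i$ attains the maximum in $\mathcal D_{\bar\alpha^k}(x^k,d_k)$. Then $g_k$ is bounded and $\langle g_k,d_k\rangle=-\delta_k$. By Lemma 3.1(i),

$$\gamma\|v_k\|\,\|\mu_kv_k\|\le|\langle g_k,\mu_kv_k\rangle|=|\delta_k+\langle g_k,\nu_ks_{k-1}\rangle|=O(\delta_k).$$

Hence $\|\mu_kv_k\|=O(\delta_k)$ as well, and so $\|d_k\|=O(\delta_k)$.

It follows that $\|x^{k+1}-x^k\|=O(t_k\delta_k)\to0$, so both $x^k$ and $x^{k+1}$ tend to $x^*$. By continuity of the gradients, (9) becomes $(1-\sigma_2)\delta_k\le o(\delta_k)$. This is impossible, since $\delta_k>0$ and $\sigma_2<1$. ∎

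### 4.2 Linear convergence

As in [2], progress is measured by the merit function

$$u_0(x):=\sup_{y\in\mathbb R^n}\min_{i\in[m]}\{F_i(x)-F_i(y)\}.$$

The hypotheses are those of [2, Theorem 4.2], except that we need the error bound only at the iterates.

**Assumption 4.1.** Every $\nabla F_i$ is Lipschitz continuous with constant $L_{\max}>0$, and there is $\kappa>0$ such that $u_0(x^k)\le\kappa\|v_k\|^2$ for all $k$.

**Theorem 4.2.** Under Assumption 4.1, the iterates of Algorithm 1 satisfy

$$u_0(x^{k+1})\le(1-r)\,u_0(x^k),\qquad r:=\frac{\sigma_1(1-\sigma_2)\alpha_{\min}^4}{\chi\,\kappa L_{\max}\alpha_{\max}^2},$$

where $\chi$ may be chosen as follows.

(i) If the forms $Q_k$ satisfy (4), then $\chi=2c_2/c_1$. In this case $r$ is exactly the constant of [2, Theorem 4.2].

(ii) If the forms $Q_k$ are given by (2), then, with $\Lambda:=L_{\max}/\alpha_{\min}$,

$$\chi=1+\frac1{c_1}\left(\sqrt{\max\{\Lambda,c_2\}}+\frac{\Lambda}{\min\{c_1,\sqrt{c_2}\}}\right)^2.$$

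*Proof.* We first check that, for $k\ge1$,

$$Q_k(1,0)\,\|d_k\|^2\le\chi\,\|v_k\|^2\,Q_k(\mu_k,\nu_k).\tag{10}$$

Put $z_1=\mu_k\|v_k\|$ and $z_2=\nu_k\|s_{k-1}\|$, so that $\|d_k\|\le|z_1|+|z_2|$. In case (i), (10) follows from

$$Q_k(1,0)\le c_2\|v_k\|^2,\qquad \|d_k\|^2\le2(z_1^2+z_2^2)\le\frac{2}{c_1}Q_k(\mu_k,\nu_k).$$

In case (ii), we have $Q_k(1,0)=\ell_{11}^2\|v_k\|^2$. By (2) and the Cauchy-Schwarz inequality,

$$\ell_{11}^2\|d_k\|^2\le\big(|\ell_{11}z_1+\ell_{21}z_2|+(\ell_{11}+|\ell_{21}|)|z_2|\big)^2\le\Big(1+\frac{(\ell_{11}+|\ell_{21}|)^2}{c_1}\Big)Q_k(\mu_k,\nu_k).$$

Lipschitz continuity gives $\hat H_{11}\le\Lambda$ and $|\hat H_{21}|\le\Lambda$. Hence $\min\{c_1,\sqrt{c_2}\}\le\ell_{11}\le\sqrt{\max\{\Lambda,c_2\}}$ and $|\ell_{21}|\le\Lambda/\ell_{11}$, which proves (10).

Applying the arithmetic-geometric mean inequality to (7) and then using (10), we obtain

$$\delta_k^2\ge\frac{\gamma^2}{\chi}\|v_k\|^2\|d_k\|^2.$$

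This also holds for $k=0$, because $d_0=v_0$, $\delta_0=\|v_0\|^2$ and $\gamma\le1\le\chi$. By (9),

$$t_k\ge\frac{(1-\sigma_2)\alpha_{\min}\delta_k}{L_{\max}\|d_k\|^2}.$$

Inserting these two bounds in (8) yields, for every $i\in[m]$,

$$F_i(x^{k+1})\le F_i(x^k)-r\kappa\|v_k\|^2\le F_i(x^k)-r\,u_0(x^k).$$

To finish, subtract $F_i(y)$, minimize over $i$, and take the supremum over $y$. ∎

## 5 Examples

In [7], bounds of the type (4) are deduced from the boundedness of the unmodified matrices. The two examples below show what can happen when (4) is not imposed. They are not used in the proofs above. In both, $m=1$, $\sigma_1=1/4$ and $\sigma_2=1/2$.

### 5.1 Failure of the eigenvalue bounds

**Example 5.1.** Let $F(x)=|x|^{3/2}$ on $\mathbb R$ and $x^0=1$, so that Assumption 2.1 holds. At $x>0$ every descent direction is negative. The step from $x$ to $x/4$ satisfies (6), because $7/8\ge9/32$ and $F'(x/4)=F'(x)/2$. Thus $x^k=4^{-k}$ is a run of Algorithm 1, with $v_k<0$ and $v_k\to0$.

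By the mean value theorem, there is $\xi_k\in(x^k,x^k-v_k)$ with

$$\hat H_{11}=\frac{F''(\xi_k)}{\bar\alpha^{k-1}}\ge\frac{3}{4\alpha_{\max}\sqrt{\xi_k}}\to\infty.$$

For large $k$ the factorization keeps this entry, so $Q_k(1,0)/\|v_k\|^2\to\infty$. No constant makes the upper bound in (4) true. This run is covered by Theorem 4.1, but not by the proof in [2].

### 5.2 The constant in the linear rate

**Example 5.2.** Take $\alpha_{\min}=\alpha_{\max}=1$, $c_1=c_2$, and

$$F(x)=x_1+10x_2+\tfrac12\|x\|^2+\tfrac{99}2\big(\min\{x_1,0\}^2+\max\{x_2,0\}^2\big),\qquad x\in\mathbb R^2.$$

This function is $1$-strongly convex, and Assumption 4.1 holds with $\kappa=1/2$ and $L_{\max}=100$. The formula in Theorem 4.2(i) would give $r=1/800$.

On $\mathbb R^2_+$ we have $\nabla F(x)=(1,10)+Bx$ with $B=\operatorname{diag}(1,100)$. Start from $x^0=(1/100,10)$, where $\nabla F(x^0)=101x^0$. The step $t_0=1/101$ satisfies (6) and leads to $x^1=0$.

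The points $x^0$, $x^1$ and $x^1-v_1$ lie in $\mathbb R^2_+$, so $y^0=Bs_0$ and $y_v^0=Bv_1$. Since $v_1$ and $s_0$ are linearly independent, $\hat H$ is positive definite, and the factorization leaves it unchanged if $c_1$ is small enough. Then $d_1=-B^{-1}\nabla F(0)=-(1,1/10)$, and for every $t>0$,

$$F(td_1)=-2t+50.005\,t^2>-\tfrac1{50}.$$

On the other hand, $u_0(x^1)\ge F(0,0)-F(0,-10)=50$. Therefore

$$u_0(x^2)>\big(1-\tfrac1{2500}\big)u_0(x^1)>\big(1-\tfrac1{800}\big)u_0(x^1).$$

Thus $c_1$ and $c_2$ in the rate of [2] must be read as the eigenvalue bounds in (4). If they are only the input parameters of the factorization, that rate can fail, and Theorem 4.2(ii) supplies a valid one.

## 6 Conclusions

Both convergence theorems for SMBBMO follow from the comparison inequality (7) and the Wolfe conditions. For global convergence, the positive definite model needs only two properties:

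- The last pivot of its scaled matrix is bounded away from zero.
- Its first diagonal entry stays bounded near noncritical points.

The modified Cholesky factorization of [2] provides both for continuously differentiable objectives, so the method converges without any additional safeguard on its eigenvalues.
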